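\documentclass{article}
\usepackage[a4paper,left=80pt,right=80pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Brownian approximation in smooth Banach spaces:\\
A coupling behind the Fuk--Nagaev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
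\maketitle

\begin{abstract}
We consider martingales in a separable $(2,D)$-smooth Banach space whose increments have conditional second and $q$-th moments summing to at most $\sigma^2$ and $C_q^q$, where $q>2$. We couple every such martingale with a Brownian integral $\int H\dd B$, observed at stopping times, for which $\int\norm{H_t}^2\dd t\le\sigma^2$ almost surely. With probability at least $1-u$, the uniform distance between the two is at most a constant times
\[
C_q\Big(u^{-1/q}+\log(2/u)+D^{1-2/q}\sqrt{\log(2/u)}\Big),
\]
regardless of $\sigma$, the dimension and the number of steps. The constant is absolute for $q\ge3$ and depends only on $q$ otherwise. For $u$ below an absolute threshold, we prove a worst-case lower bound of the same form. As an application, we obtain a Fuk--Nagaev inequality whose leading term comes from the chi-square law with $D^2$ degrees of freedom.
\end{abstract}

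\section{Introduction}

\emph{Fuk--Nagaev inequalities} \citep{FN} bound the deviations of sums with finitely many moments by a subgaussian term plus a polynomial term. Building on \citet{Rio} and \citet{Pinelis}, \citet{MF} give a version for martingales $M_k=\xi_1+\dots+\xi_k$ in a $(2,D)$-smooth Banach space. If the conditional second and $q$-th moments of the $\norm{\xi_i}$ sum to at most $\sigma^2$ and $C_q^q$, then with probability at least $1-u$,
\begin{equation}\label{eq:MF}
\max_{k\le n}\norm{M_k}\le D\sigma\sqrt{2\log(2/u)}+c_{q,D}\,C_q\,(2/u)^{1/q},
\end{equation}
where $c_{q,D}$ is of order $qD^2$ for $q>3$. This is the bound one would expect if $M$ were the sum of a subgaussian process governed by $\sigma$ alone and a remainder governed by $C_q$ alone. We ask whether the martingale itself splits in this way, and how large the remainder has to be.

For independent real summands, such a splitting is given by the strong approximation of \citet{Sakhanenko}: the partial sums lie within $L^q$-distance $c_qC_q$ of Gaussian partial sums with the same variances. Gaussian approximation has since been studied in many other settings. \citet{Guo} bounds the $1$-Wasserstein distance to the normal law by a multiple of $qC_q$ for real martingales with deterministic total conditional variance. \citet{CMU} and \citet{FKS} treat martingales in $\R^d$. \citet{GZ} treat independent sums in Hilbert space, with rates depending on the covariance spectrum, and \citet{FSWW} obtain a strong approximation with a constant free of the dimension. However, no Gaussian approximation can answer our question. Already for bounded i.i.d.\ summands in Hilbert space, the distance to every centered Gaussian vector can be of order $\sigma$ while $C_q/\sigma$ is arbitrarily small (Section~\ref{sec:iid}).

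We therefore approximate by integrals $\int H\dd B$ against a real Brownian motion, subject only to $\int\norm{H_t}^2\dd t\le\sigma^2$. These processes are subgaussian, and they obey the same second moment constraint as $M$. The closest earlier work known to us with such a target class is that of \citet{DNS} and \citet{Dolinsky}, who approximate volatility-constrained martingales in $\R^d$ for fixed $d$. We do not ask the covariances to match, and we let the integral run on its own clock.

We prove that this splitting exists in every separable $(2,D)$-smooth space. We also determine the worst-case size of the remainder at all small levels $u$, up to absolute constants for $q\ge3$ and up to a factor $(q-2)^{-2}$ for $q$ near $2$. The polynomial part of the remainder does not involve $D$. Smoothness enters through a separate subgaussian part, with the exponent $1-2/q$. As a consequence, every bound on hitting probabilities for Brownian integrals has a heavy-tailed counterpart. For the norm, this replaces the first term of \eqref{eq:MF} by one derived from the chi-square law with $D^2$ degrees of freedom.

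\section{Main Result}

Throughout, $\X$ is a separable real Banach space. The letter $c$ denotes positive absolute constants that may change between occurrences. We have not tried to optimize them.

\begin{definition}[$(2,D)$-smoothness, \citealp{Pinelis}]
For $D\ge1$, the space $\X$ is \emph{$(2,D)$-smooth} if $\norm{x+y}^2+\norm{x-y}^2\le2\norm{x}^2+2D^2\norm{y}^2$ for all $x,y\in\X$.
\end{definition}

In such a space, martingales started at zero satisfy
\begin{equation}\label{eq:type}
\E\max_{k\le n}\norm{M_k}^2\le4D^2\sum_{i=1}^n\E\norm{M_i-M_{i-1}}^2
\end{equation}
by \citet[Section~2]{Pinelis} and Doob's inequality. The It\^o integral is therefore defined as usual by approximation with step integrands, see \citet{NV}.

\begin{definition}[Brownian martingales]
We write $\cB_\sigma$ for the class of processes $N_t=\int_0^tH_r\dd B_r$, $t\in[0,\infty]$, on arbitrary filtered probability spaces, where $B$ is a real Brownian motion, $H$ is progressively measurable with values in $\X$, and
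\[
\langle N\rangle_t:=\int_0^t\norm{H_r}^2\dd r
\quad\text{satisfies}\quad
\langle N\rangle_\infty\le\sigma^2\quad\text{almost surely}.
\]
We call $\sigma^2$ the \emph{budget}.
\end{definition}

For $q>2$ and $u\in(0,1)$, we set
\[
\kappa_q:=\Big(\frac{q}{q-2}\Big)^2,\qquad
\Delta_{q,D}(u):=u^{-1/q}+\log(2/u)+\kappa_qD^{1-2/q}\sqrt{\log(2/u)}.
\]

\begin{theorem}[Brownian approximation]\label{thm:main}
Let $\X$ be $(2,D)$-smooth and let $(M_k)_{0\le k\le n}$ be a martingale in $\X$ with $M_0=0$. Denote its differences by $\xi_i$ and the conditional expectations of its filtration by $\E_i$. Suppose that for some $q>2$ and constants $\sigma,C_q$, almost surely
\begin{equation}\label{eq:mom}
\sum_{i=1}^n\E_{i-1}\norm{\xi_i}^2\le\sigma^2
\quad\text{and}\quad
\sum_{i=1}^n\E_{i-1}\norm{\xi_i}^q\le C_q^q.
\end{equation}
Then some probability space carries a copy of $(M_k)$, a process $N\in\cB_\sigma$ and finite stopping times $0=\tau_0\le\dots\le\tau_n$ such that for all $u\in(0,1)$,
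\begin{equation}\label{eq:main}
\P\Big[\max_{k\le n}\norm{M_k-N_{\tau_k}}\le c\,C_q\,\Delta_{q,D}(u)\Big]\ge1-u.
\end{equation}
The same coupling satisfies
\begin{equation}\label{eq:Lq}
\Big(\E\max_{k\le n}\norm{M_k-N_{\tau_k}}^q\Big)^{1/q}\le c\,C_q\big(q+\kappa_q\sqrt q\,D^{1-2/q}\big).
\end{equation}
\end{theorem}

Apart from the factor $\kappa_q$, which is at most $9$ for $q\ge3$, the bound has the right order. This remains true if only the terminal value is to be approximated.

\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $c',u_0>0$ with the following property. For all $q>2$, $D\ge1$ and $0<u\le u_0$, there is a martingale with independent increments in a finite-dimensional $(2,D)$-smooth space, satisfying \eqref{eq:mom} with equalities and $C_q>0$, such that
\[
\P\Big[\norm{M_n-N_\infty}\ge c'C_q\Big(u^{-1/q}+\log(2/u)+D^{1-2/q}\sqrt{\log(2/u)}\Big)\Big]>u
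\]
for every $N\in\cB_\sigma$ and every coupling of $M_n$ with $N_\infty$.
\end{theorem}

Since $\cB_\sigma$ is closed under stopping, this covers $N_{\tau_n}$. The choice $u=u_0e^{-q}$ shows that the order $q+\sqrt q\,D^{1-2/q}$ in \eqref{eq:Lq} is also necessary. Letting $D\to\infty$ shows that no bound in terms of $q$, $u$ and $C_q$ alone holds in all finite-dimensional normed spaces. We do not know whether $\kappa_q$ can be removed. The two theorems are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\subsection{Transferring tail bounds}

Let $A^r:=\{y\in\X:\operatorname{dist}(y,A)\le r\}$. The following is immediate from \eqref{eq:main}.

\begin{corollary}[Fuk--Nagaev inequality for arbitrary sets]
Under the assumptions of Theorem~\ref{thm:main}, let $A\subseteq\X$ be a Borel set, $u\in(0,1)$ and $r=c\,C_q\Delta_{q,D}(u)$. Then
\[
\P[M_k\in A\text{ for some }k]\le\sup_{N\in\cB_\sigma}\P[N_t\in A^r\text{ for some }t]+u.
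\]
\end{corollary}

The supremum over $\cB_\sigma$ is the correct leading term. Every $N\in\cB_\sigma$ is a uniform limit in probability of elements of $\cB_\sigma$ with bounded step integrands (Appendix~\ref{app:chi}). Sampling these on a fine grid gives martingales satisfying \eqref{eq:mom} with the same $\sigma$ and arbitrarily small $C_q$. In the limit, they hit any open set with at least the probability that $N$ does.

\subsection{Independent sums}\label{sec:iid}

For i.i.d.\ centered summands in $L^q$, we may take $\sigma^2=n\E\norm{\xi_1}^2$ and $C_q^q=n\E\norm{\xi_1}^q$. The error in \eqref{eq:Lq} is then of order $n^{1/q}$, which is Sakhanenko's rate on the real line.

Gaussian vectors cannot achieve this. Let the $\xi_i$ be uniform on $\{\pm e_1,\dots,\pm e_m\}\subset\ell_2$, so that $\sigma^2=C_q^q=n$. Let $G$ be any centered Gaussian vector, coupled with $M_n$ in any way, and put $g^2=\E\norm G^2$. Each coordinate of $M_n$ has $L^{4/3}$-norm at most $nm^{-3/4}$. The H\"older and Cauchy--Schwarz inequalities give $\E\langle G,M_n\rangle\le2nm^{-1/4}g$, and hence
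\[
\E\norm{M_n-G}^2\ge n-4nm^{-1/4}g+g^2\ge n-4n^2m^{-1/2}.
\]
For large $m$, no Gaussian vector does appreciably better than $G=0$.

\section{A chi-square bound for heavy-tailed martingales}

We now apply Theorem~\ref{thm:main} to the norm. For Brownian martingales, It\^o calculus shows that $D^2$ acts as a dimension. Let $\chi^2_d$ be a chi-square variable with $d\ge1$ degrees of freedom, where $d$ need not be an integer. For $u\in(0,1)$, define $h_u$ and $g_D(u)>0$ by
\[
\P[\chi^2_{D^2}>h_u]=u,\qquad g_D(u)^2:=\E[\chi^2_{D^2}\mid\chi^2_{D^2}>h_u].
\]

\begin{proposition}[Chi-square comparison]\label{prop:chi}
If $\X$ is $(2,D)$-smooth and $N\in\cB_\sigma$, then $\P[\sup_t\norm{N_t}>\sigma g_D(u)]\le u$ for all $u\in(0,1)$. Moreover,
\[
g_D(u)\le\min\Big\{D+\sqrt{2\log(1/u)},\ D\sqrt{2\log(2/u)}\Big\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:chi} and does not use Theorem~\ref{thm:main}. Combining the two by a union bound gives the following.

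\begin{corollary}[Fuk--Nagaev inequality, chi-square version]\label{cor:chi}
Under the assumptions of Theorem~\ref{thm:main}, for all $u,u'\in(0,1)$,
\[
\P\Big[\max_{k\le n}\norm{M_k}\le\sigma g_D(u)+c\,C_q\,\Delta_{q,D}(u')\Big]\ge1-u-u'.
\]
\end{corollary}

At a given level $u$, the first term never exceeds the first term of \eqref{eq:MF}. When $\log(1/u)$ is of order $D^2$, it is of order $D\sigma$ instead of $D^2\sigma$. The extra probability $u'$ can be made a small fraction of $u$, at a cost in the second term only. The coefficient of the polynomial term is now absolute, although \eqref{eq:MF} has better numerical constants when $q$ and $D$ are small.

An additive dependence on $D$, with larger constants, was obtained for bounded or light-tailed increments by \citet{JN} and \citet{Naor}. For bounded increments in Euclidean spaces, \citet{JS} compare the tail of the norm with that of a real Gaussian variable, which corresponds to $D=1$.

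\subsection{Functions of independent variables}

Let $Z_1,\dots,Z_n$ be independent and let $f$ be a measurable map into a $(2,D)$-smooth space. Let $f_i(z)$ be the random vector obtained by replacing the $i$-th argument of $f(z)$ with $Z_i$. Assume, as in \citet[Corollary~3.1]{MF}, that for some $q>2$,
\[
\sum_{i=1}^n\sup_z\E\norm{f_i(z)-\E f_i(z)}^2\le\sigma^2,\qquad
\sum_{i=1}^n\sup_z\E\norm{f_i(z)-\E f_i(z)}^q\le C_q^q.
\]
By Fubini's theorem and Jensen's inequality, the Doob martingale of $f(Z)-\E f(Z)$ satisfies \eqref{eq:mom}. Thus $f(Z)-\E f(Z)$ is the terminal value of an element of $\cB_\sigma$, up to the error in \eqref{eq:main}, and its norm obeys Corollary~\ref{cor:chi}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:upper}

As in \citet{Strassen}, we embed the increments one after another. Our embedding of a centered vector $\eta$ uses about $\E\norm\eta^2$ of the budget on average. The amount actually used is random, and the main task is to pay for its fluctuations.

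There are two ways to save budget. Shrinking the whole process produces a martingale error, which costs a factor $D$. Truncating increments produces an error that we bound by the triangle inequality, which is efficient when few increments are involved. We use the first method for increments below $C_qD^{-2/q}$, and the second for the larger ones, of which there are at most $D^2$ on average. If the savings do not suffice, we restart with more cautious parameters.

The case $C_q=0$ is trivial, so by scaling we assume $C_q=1$. We write
\[
v_i:=\E_{i-1}\norm{\xi_i}^2,\qquad w_i:=\E_{i-1}\norm{\xi_i}^q,\qquad V_k:=v_1+\dots+v_k.
\]

\subsection{A truncation that saves variance}

In a Banach space, recentering may increase the second moment. The following truncation is centered and still saves a definite amount.

\begin{lemma}\label{lem:trunc}
Let $\xi$ be a centered, square integrable random vector and let $L>0$. With the convention $0/0=0$, put
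\[
r:=\min\{\norm\xi,L\},\quad\hat\xi:=\frac{r\xi}{\norm\xi},\quad\mu:=\E r,\quad\beta:=\E(\norm\xi-L)_+,\quad\eta:=\frac{\mu}{\mu+\beta}(\hat\xi-\E\hat\xi).
\]
Then $\E\eta=0$, $\norm\eta\le2L$ and
\[
\E\norm\eta^4\le16\,\E r^4,\qquad\E\norm{\xi-\eta}\le3\beta,\qquad\E\norm\eta^2\le\E\norm\xi^2-L\beta.
\]
\end{lemma}

\begin{proof}
We may assume $\mu>0$. Since $\E\hat\xi=\E[\hat\xi-\xi]$, we have $\norm{\E\hat\xi}\le\min\{\mu,\beta\}$. Hence $\norm\eta\le r+\mu$, which gives the uniform bound and the fourth moment bound. Next,
\[
\norm{\xi-\eta}\le\norm{\xi-\hat\xi}+\beta+\frac{\beta}{\mu+\beta}(r+\beta),
\]
and the right side has mean $3\beta$. Finally, $\E(r+\beta)^2\ge(\mu+\beta)^2$ yields
\[
\E\norm\eta^2\le\frac{\mu}{\mu+\beta}\E(r+\beta)^2\le\E(r+\beta)^2-\beta(\mu+\beta)=\E r^2+\mu\beta\le\E r^2+L\beta,
\]
whereas $\E\norm\xi^2\ge\E r^2+2L\beta$.
\end{proof}

\subsection{Embedding the increments}

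The construction below is a discrete analogue of the Skorokhod embedding into Walsh's Brownian motion studied by \citet{BZ}.

Put $\zeta_i:=(\xi_i,v_{i+1},w_{i+1})$ for $0\le i\le n$, with $\xi_0=0$ and $v_{n+1}=w_{n+1}=0$. In the filtration generated by the $\zeta_i$, the $\xi_i$ are still martingale differences with conditional moments $v_i$ and $w_i$. Since $\X\times\R^2$ is Polish, there are measurable maps $F_i$ such that, for an independent uniform variable $U$, the variable $F_i(\zeta_0,\dots,\zeta_{i-1},U)$ has the conditional law of $\zeta_i$ given its past.

Take independent objects $\zeta_0$, $B$ and $(U_{i,m})_{i\le n,\,m\ge1}$, where $B$ is a Brownian motion and the $U_{i,m}$ are i.i.d.\ uniform. The continuous-time filtration is generated by $B$, with $\zeta_0$ and all $U_{i,m}$ known at time zero. Let $\eps:=2^{-n}(nD)^{-2}$ and divide time into consecutive \emph{trials}. A trial ends when the increment of $B$ since its start leaves $(-\eps,1-\eps)$. It is a \emph{success} if this increment is $1-\eps$, which has probability $\eps$.

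Let $\tau_i$ be the end of the $i$-th success. We call $(\tau_{i-1},\tau_i]$ \emph{block} $i$ and denote its number of trials by $K_i$. The $K_i$ are independent and geometric with mean $1/\eps$. Define recursively
\[
\zeta_{i,m}:=F_i(\zeta_0,\dots,\zeta_{i-1},U_{i,m}),\qquad\zeta_i:=\zeta_{i,K_i}.
\]
Let $\cH_i$ be generated by $\zeta_0$, the $U_{k,m}$ with $k\le i$, and $B$ up to time $\tau_i$. As $K_i$ is independent of $\cH_{i-1}$ and the uniform variables, $\zeta_i$ has the prescribed conditional law given $\cH_{i-1}$. We thus obtain a copy of the martingale. It satisfies \eqref{eq:mom} with $\E_i=\E[\,\cdot\mid\cH_i]$, which is the meaning of $\E_i$ from now on.

Let $L_i\in(0,1]$ be $\cH_{i-1}$-measurable levels, to be chosen below. We apply Lemma~\ref{lem:trunc}, conditionally on $\cH_{i-1}$ and with $L=L_i$, to the first components of the $\zeta_{i,m}$. This gives conditionally i.i.d.\ vectors $\eta_{i,m}$ and the number $\beta_i=\E_{i-1}(\norm{\xi_i}-L_i)_+$. Put $\eta_i:=\eta_{i,K_i}$, let $Y_t:=\eta_{i,m}$ during trial $m$ of block $i$, and set
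\[
\Gamma_i:=\int_{\tau_{i-1}}^{\tau_i}\norm{Y_t}^2\dd t,\qquad
\delta_i:=\eps\max_{m\le K_i}\norm{\eta_{i,1}+\dots+\eta_{i,m}},\qquad\delta:=\sum_{i=1}^n\delta_i.
\]
The integral of $Y$ over block $i$ equals $\eta_i-\eps\sum_{m\le K_i}\eta_{i,m}$. Since $\norm{\eta_{i,m}}\le2$, we obtain, for every $t$ in block $i$,
\begin{equation}\label{eq:block}
\Big\lVert\eta_i-\int_{\tau_{i-1}}^{\tau_i}Y\dd B\Big\rVert\le\delta_i,\qquad
\Big\lVert\eta_i-\int_{\tau_{i-1}}^{t}Y\dd B\Big\rVert\le4+\delta_i.
\end{equation}

\begin{lemma}\label{lem:embed}
We have $\E e^{\delta/8}\le2$. Moreover, if $\lambda>0$ is $\cH_{i-1}$-measurable, then on the event $8\lambda L_i^2\le1$,
\[
\E_{i-1}e^{\lambda\Gamma_i}\le\exp\big(\lambda\E_{i-1}\norm{\eta_i}^2+3\lambda^2\E_{i-1}\norm{\eta_i}^4\big).
\]
\end{lemma}

\begin{proof}
Applying \eqref{eq:type} conditionally on $\cH_{i-1}$ and $K_i$ gives $\E\delta_i^2\le16D^2\eps$. Also $\delta_i\le2\eps K_i$ and $\E e^{\eps K_i/2}=\eps/(e^{-\eps/2}-1+\eps)\le2$, so $\E e^{\delta/4}\le2^n$. By $e^y\le1+ye^y$ and Cauchy--Schwarz,
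\[
\E e^{\delta/8}\le1+\tfrac18\cdot4nD\sqrt\eps\cdot2^{n/2}\le2.
\]

For the second claim, let $T$ be the length of a trial. The classical exit formulas state that for $0\le\alpha<\pi$,
\[
\E[e^{\alpha^2T/2};\text{success}]=\frac{\sin(\eps\alpha)}{\sin\alpha},\qquad
\E[e^{\alpha^2T/2};\text{failure}]=\frac{\sin((1-\eps)\alpha)}{\sin\alpha},
\]
with limits taken at $\alpha=0$. Put $\alpha:=\sqrt{2\lambda}\,\norm{\eta_i}\le1$. We sum over the number of failures and use $\sin(\eps\alpha)\le\eps\alpha$ and $\sin\alpha-\sin((1-\eps)\alpha)\ge\eps\alpha\cos\alpha$. This gives
\[
\E_{i-1}e^{\lambda\Gamma_i}
=\frac{\E_{i-1}[\sin(\eps\alpha)/\sin\alpha]}{1-\E_{i-1}[\sin((1-\eps)\alpha)/\sin\alpha]}
\le\frac{\E_{i-1}[\alpha/\sin\alpha]}{\E_{i-1}[\alpha\cot\alpha]}
=1+\frac{\E_{i-1}[\alpha\tan(\alpha/2)]}{\E_{i-1}[\alpha\cot\alpha]}.
\]
On $[0,1]$ we have $\alpha\tan(\alpha/2)\le\alpha^2/2+\alpha^4/20$ and $\alpha\cot\alpha\ge1-\alpha^2/2$. Write $m_p:=\E_{i-1}\alpha^p$, so that $m_2\le1$ and $m_2^2\le m_4$. The last expression is then at most
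\[
1+\Big(\frac{m_2}2+\frac{m_4}{20}\Big)(1+m_2)\le1+\frac{m_2}2+\frac{3m_4}5,
\]
and the claim follows.
\end{proof}

\subsection{Choosing the truncation levels}

Let $J:=\lfloor\frac2q\log_2D\rfloor$, $\ell:=2^{-J}$ and $\gamma:=(2-q/2)_+$. Then
\begin{equation}\label{eq:ell}
\ell^{-q}\le D^2,\qquad D^{1-2/q}\le D\ell\le2D^{1-2/q},\qquad J\le\kappa_qD\ell,\qquad(1-\gamma)^{-2}\le\kappa_q.
\end{equation}
The third bound follows from $J\le\frac{2}{q-2}\log_2D^{1-2/q}$.

We group the blocks into \emph{stages} $s=1,2,\dots$. Stage $s$ consists of the blocks $k_{s-1}<i\le k_s$, where $k_0=0$. If $k_{s-1}=n$, the stage is void and $k_s=n$. Its parameters are
\[
x_s:=2^{s-1},\qquad a_s:=50\,\ell\sqrt{x_s},\qquad\sigma_s:=(\sigma^2-V_{k_{s-1}})^{1/2}.
\]
For the rest of this subsection, we fix $s$ and write $x=x_s$ and $k'=k_{s-1}$. Put $A_0:=8\ell^2$ and $\Theta_0:=0$, and for $1\le j\le J$ put
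\[
A_j:=8\cdot4^j\ell^2+\frac{2^{\gamma j}D\ell^2}{\sqrt x},\qquad\Theta_j:=(97x+j)A_j.
\]
Both sequences are increasing. The level starts at $\ell$ and is raised as the saved variance $G_k$ accumulates:
\[
G_k:=\sum_{k'<i\le k}L_i\beta_i,\qquad j_i:=\max\{j\le J:\Theta_j\le G_{i-1}\},\qquad L_i:=2^{j_i}\ell.
\]
The stage is \emph{interrupted} at the first time $t$, lying in some block $k\le n$, at which
\begin{equation}\label{eq:stop}
\int_{\tau_{k'}}^t\norm{Y_r}^2\dd r=V_k-V_{k'}+2a_s\sigma_s+a_s^2.
\end{equation}
This is a stopping rule, because $V_k$ is known when block $k$ starts. In that case we set $k_s:=k$. If there is no interruption, we set $k_s:=n$. At most $n$ stages are nonvoid.

\paragraph{Step 1: Stage $s$ is interrupted with probability at most $2e^{-x}$.}
We condition on the value of $k'$ and on $\cH_{k'}$. Define
\[
\Lambda:=\ell\sigma_s/\sqrt x,\qquad\lambda_j:=1/\max\{\Lambda,A_j\},\qquad Z_k:=\sum_{k'<i\le k}\big(\Gamma_i-\E_{i-1}\norm{\eta_i}^2\big).
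\]
Let $I_j$ be the set of blocks $i$ of the stage with $j_i\le j$. It is an initial segment of the stage, and $\{i\in I_j\}\in\cH_{i-1}$. For $i\in I_j$ we have $8\lambda_jL_i^2\le1$.

Distinguishing $y\le\ell$ from $y>\ell$ shows that for all $y\ge0$,
\[
\min\{y,2^j\ell\}^4\le\ell^2y^2+\mathbf 1_{j\ge1}\,4^{\gamma j}\ell^{4-q}y^q.
\]
Hence Lemma~\ref{lem:trunc}, \eqref{eq:mom} and \eqref{eq:ell} give
\[
\sum_{i\in I_j}\E_{i-1}\norm{\eta_i}^4\le16\big(\ell^2\sigma_s^2+\mathbf 1_{j\ge1}4^{\gamma j}D^2\ell^4\big)\le16x(\Lambda^2+A_j^2)\le\frac{32x}{\lambda_j^2}.
\]
By Lemma~\ref{lem:embed}, the process $\exp(\lambda_jZ_k-3\lambda_j^2\sum_{k'<i\le k}\E_{i-1}\norm{\eta_i}^4)$, stopped at the end of $I_j$, is a supermartingale. Its maximal inequality yields
\[
\P[\lambda_jZ_k\ge96x+y\text{ for some }k\in I_j]\le e^{-y},\qquad y>0.
\]
Let $j_*$ be the largest $j\le J$ with $A_j\le\max\{\Lambda,A_0\}$. Then $1/\lambda_{j_*}=\max\{\Lambda,A_0\}$, and $1/\lambda_j=A_j$ for $j>j_*$. We apply the last bound for each $j_*\le j\le J$ with $y=x+j-j_*$. Outside an event of probability at most $2e^{-x}$, every block $k$ of the stage satisfies
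\begin{align*}
Z_k&<97x\max\{\Lambda,A_0\}\le2a_s\sigma_s+a_s^2&&\text{if }j_k\le j_*,\\
Z_k&<(97x+j_k)A_{j_k}=\Theta_{j_k}\le G_k&&\text{if }j_k>j_*.
\end{align*}
In both cases, the variance bound of Lemma~\ref{lem:trunc} gives
\[
\sum_{k'<i\le k}\Gamma_i\le Z_k+V_k-V_{k'}-G_k<V_k-V_{k'}+2a_s\sigma_s+a_s^2,
\]
so \eqref{eq:stop} never occurs.

\paragraph{Step 2: The cost of truncation.}
We claim that almost surely
\begin{equation}\label{eq:cost}
\sum_{k_{s-1}<i\le k_s}\beta_i\le c\big(x+\kappa_qD\ell\sqrt x\big).
\end{equation}
Blocks with $j_i=J$ have $L_i=1$ and $\beta_i\le w_i$, so together they contribute at most $1$. For $j<J$, consider the last block $i$ of the stage with $j_i=j$, if there is one. It contributes $\beta_i\le w_i^{1/q}\le1$. Since $G_{i-1}<\Theta_{j+1}$, the earlier blocks at this level contribute at most $\Theta_{j+1}/(2^j\ell)$. The sum in \eqref{eq:cost} is therefore at most
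\[
1+J+\sum_{j=1}^J\frac{\Theta_j}{2^{j-1}\ell}
\le1+J+32(97x+J)+196\,D\ell\sqrt x\sum_{j\ge1}j\,2^{-(1-\gamma)j},
\]
where we used $\sum_{j\le J}2^j\ell\le2$ and $97x+j\le98xj$. The series is at most $c(1-\gamma)^{-2}$, and \eqref{eq:ell} gives \eqref{eq:cost}.

\subsection{Restoring the budget}

Let $S^s$ be the integral process of $Y$ against $B$, started at $\tau_{k_{s-1}}$ and stopped at the interruption of stage $s$, or at $\tau_n$ if there is none. The rest of an interrupted block $k$ still determines $\xi_k$, but is not integrated. By \eqref{eq:stop},
\[
\langle S^s\rangle_\infty\le(\sigma_s+a_s)^2-\sigma_{s+1}^2.
\]
Put $N^s:=0$ for $s>n$, and define backwards
\[
N^s:=\frac{S^s+\sigma_{s+1}N^{s+1}}{\sigma_s+a_s}.
\]
The process $N^s$ vanishes until time $\tau_{k_{s-1}}$, when $\sigma_s$ is known, so all integrands are adapted. The integrands of $S^s$ and $N^{s+1}$ have disjoint supports. Backward induction now gives $N^s\in\cB_1$, and thus
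\[
N:=\sigma N^1\in\cB_\sigma.
\]
The identities $S^s=\sigma_sN^s-\sigma_{s+1}N^{s+1}+a_sN^s$ telescope to
\begin{equation}\label{eq:tele}
\sum_sS^s=N+\sum_sa_sN^s.
\end{equation}

\subsection{Collecting the errors}

Let $b_i:=\min\{\norm{\xi_i-\eta_i},3\}$. Since $\norm{\eta_i}\le2$, we have $\norm{\xi_i-\eta_i}\le b_i+(\norm{\xi_i}-1)_+$. Let $I$ be the number of interruptions. From \eqref{eq:block} and \eqref{eq:tele} we obtain $\max_k\norm{M_k-N_{\tau_k}}\le R+W$, where
\[
R:=\sum_{i=1}^n(\norm{\xi_i}-1)_+,\qquad W:=\sum_{i=1}^nb_i+\delta+4I+\sum_sa_s\sup_t\norm{N^s_t}.
\]
Fix $x\ge1$ and choose $\nu$ with $x\le x_\nu<2x$, so that $\nu\le2x$. We exclude four events.
\begin{enumerate}
\item By Step 1, stage $\nu$ is interrupted with probability at most $2e^{-x}$. Otherwise all later stages are void. Then $I\le2x$ and $N^s=0$ for $s>\nu$, and summing \eqref{eq:cost} over $s\le\nu$ gives $\sum_i\beta_i\le c(x+\kappa_qD\ell\sqrt x)$.
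\item Lemma~\ref{lem:trunc} gives $\E_{i-1}e^{b_i/3}\le1+\frac23\E_{i-1}b_i\le e^{2\beta_i}$. Hence $\sum_ib_i\le6\sum_i\beta_i+3x$, except with probability $e^{-x}$.
\item Lemma~\ref{lem:embed} gives $\delta\le8x$, except with probability $2e^{-x}$.
\item Proposition~\ref{prop:chi} gives $\sup_t\norm{N_t^s}\le D+\sqrt{2(x+\nu-s)}\le D+\sqrt{6x}$ for all $s\le\nu$, except with probability $2e^{-x}$. Also $\sum_{s\le\nu}a_s\le c\ell\sqrt x$.
\end{enumerate}
Together with \eqref{eq:ell} and $\ell\le1$, this proves
\begin{equation}\label{eq:W}
\P\big[W>c\big(x+\kappa_qD^{1-2/q}\sqrt x\big)\big]\le7e^{-x},\qquad x\ge1.
\end{equation}
Lemma~\ref{lem:big} gives $\P[R>2e^{x/q}]\le2e^{-x}$, and the choice $x=\log(9/u)$ proves \eqref{eq:main}. Integrating \eqref{eq:W} and using the moment bound of Lemma~\ref{lem:big} proves \eqref{eq:Lq}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

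It suffices to attain each of the three terms separately, up to an absolute factor. We take $u_0\le1/100$. The first two examples live in $\R$, which is $(2,D)$-smooth for every $D\ge1$. There, every $N\in\cB_\sigma$ satisfies $\P[\pm N_\infty>t]\le e^{-t^2/(2\sigma^2)}$ for $t>0$.

\paragraph{Step 1: One large increment.}
Let $n=1$ and let $\xi_1$ equal $\pm1$ with probability $u$ each, and $0$ otherwise. Then $\sigma^2=C_q^q=2u$ and $\P[|N_\infty|>1/2]\le2e^{-1/(16u)}<u$. With probability greater than $u$, we therefore have
\[
|M_1-N_\infty|\ge\tfrac12\ge\tfrac13C_qu^{-1/q}.
\]

\paragraph{Step 2: Skewed increments.}
Let $n:=\lfloor\log(1/(2u))/\log50\rfloor$, so that $n\ge1$ and $n\ge c\log(2/u)$. Let the $\xi_i$ be independent, equal to $1$ with probability $1/50$ and to $-1/49$ otherwise. Then $\sigma^2=n/49$ and $C_q^q\le n$. Moreover,
\[
\P[M_n=n]=50^{-n}\ge2u,\qquad\P[N_\infty>n/2]\le e^{-49n/8}<\tfrac12\,50^{-n}.
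\]
With probability greater than $u$, the distance is at least $n/2\ge\frac12C_qn^{1-1/q}$. If $n^{1/q}\le e$, this attains the term $\log(2/u)$. Otherwise $q<\log n$ and $u^{-1/q}\ge e^{3n/\log n}\ge n$, so Step 1 already attains it.

\paragraph{Step 3: A smoothed $\ell_1$-norm.}
Define $z>0$ by $e^{-0.55z^2}=2u$. By decreasing $u_0$, we can make $z$ exceed any given absolute constant. Let $c_0>0$ be a small absolute constant. If $z>c_0D$, the third term is at most a constant times $\log(2/u)$, and we are done. So assume $z\le c_0D$. In particular, $D$ is large.

Let $n:=\lfloor D^2/100\rfloor$ and write $|\cdot|_p$ for the $\ell_p$-norm. We equip $\R^n$ with the norm given by
\[
\norm y^2:=\min_{y=a+b}\Big(\frac{|a|_1^2}{1-D^{-2}}+D^2|b|_2^2\Big).
\]
It satisfies
\begin{equation}\label{eq:norms}
|y|_2\le\norm y\le|y|_1\le\sqrt{1.01}\,\norm y.
\end{equation}
The middle inequality follows by taking $b=D^{-2}y$. The outer ones follow by Cauchy--Schwarz from $|y|_2\le|a|_1+|b|_2$ and $|y|_1\le|a|_1+\sqrt n\,|b|_2$. If $y=a+b$ is optimal, the decompositions $y\pm h=a+(b\pm h)$ give
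\[
\norm{y+h}^2+\norm{y-h}^2\le2\norm y^2+2D^2|h|_2^2.
\]
By \eqref{eq:norms}, the space is $(2,D)$-smooth and the basis vectors $e_i$ have norm one.

Let the $\xi_i$ be independent, equal to $\pm e_i$ with probability $1/40$ each, and to $0$ otherwise. Then $\sigma^2=C_q^q=n/20\ge D^2/4000$. We take $c_0$ so small that $z/\sigma\le1/25$.

\paragraph{Step 4: A separating functional.}
Put $\lambda:=\sqrt{3z/\sigma}<1$. Let $\varphi$ be the $C^1$ function that equals $\log\cosh(\lambda t)$ on $[-1,1]$ and is affine on each of the two remaining half-lines. Set $\Phi(y):=\sum_i\varphi(y_i)$. We have $|\varphi'|\le\lambda^2$, and $\varphi''+(\varphi')^2\le\lambda^2$ if we put $\varphi''(\pm1):=0$. By \eqref{eq:norms},
\[
\sum_i\varphi''(y_i)h_i^2+\Big(\sum_i\varphi'(y_i)h_i\Big)^2\le\lambda^2|h|_2^2+\lambda^4\big(|h|_1^2-|h|_2^2\big)\le(\lambda^2+0.01\lambda^4)\norm h^2.
\]
Let $N\in\cB_\sigma$. Since $\varphi'$ is Lipschitz, It\^o's formula applies to each coordinate. It shows that $\exp\big(\Phi(N_t)-\frac12(\lambda^2+0.01\lambda^4)\langle N\rangle_t\big)$ is a supermartingale. As $\lambda^4\sigma^2=9z^2$ and $z$ is large,
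\begin{equation}\label{eq:PhiN}
\P\big[\Phi(N_\infty)>\tfrac12\lambda^2\sigma^2+0.645z^2\big]\le e^{-0.6z^2}<u.
\end{equation}

For $M_n$ we use Kolmogorov's lower bound \citep[Lemma~8.1]{LT}. It provides absolute constants $K,\theta>0$ such that any sum $S$ of independent centered variables bounded by one, with total variance $b^2$, satisfies
\[
\P[S>t]\ge\exp\big(-1.04\,t^2/(2b^2)\big)\quad\text{for }Kb\le t\le\theta b^2.
\]
The number $\Pi$ of nonzero $\xi_i$ is binomial with mean $\sigma^2$ and variance $0.95\sigma^2$. For small enough $u_0$ and $c_0$, we may take $t=z\sigma$, and we obtain $\P[\Pi>\sigma^2+z\sigma]\ge e^{-0.55z^2}=2u$. On this event,
\[
\Phi(M_n)\ge(\sigma^2+z\sigma)\Big(\frac{\lambda^2}2-\frac{\lambda^4}{12}\Big)
=\frac{\lambda^2\sigma^2}2+\frac{3z^2}2-\frac{3z^2}4\Big(1+\frac z\sigma\Big)\ge\frac{\lambda^2\sigma^2}2+0.72z^2.
\]
Compare this with \eqref{eq:PhiN}. Under any coupling, with probability greater than $u$,
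\[
\lambda^2|M_n-N_\infty|_1\ge\Phi(M_n)-\Phi(N_\infty)\ge0.075z^2.
\]
By \eqref{eq:norms} and $C_q=\sigma^{2/q}$, this implies
\[
\norm{M_n-N_\infty}\ge\frac{z\sigma}{41}=\frac{C_q\,z\,\sigma^{1-2/q}}{41}\ge c\,C_q\,D^{1-2/q}\sqrt{\log(2/u)},
\]
which attains the third term. \qed

\appendix
\section*{Appendices}

\section{Brownian martingales}\label{app:chi}

We first record an approximation. Let $N\in\cB_\sigma$, and approximate its integrand in $L^2$ by bounded adapted step processes $H^m$ on finite deterministic grids, with integrals $N^m$. Then $\E(\langle N^m\rangle_\infty-\sigma^2)_+\to0$. Refine each grid until one interval contributes at most $1/m$ to $\langle N^m\rangle$, and set $H^m$ to zero from the first interval on which the budget would be exceeded. The modified integrands still converge in $L^2$. Their integrals belong to $\cB_\sigma$ and satisfy $\E\sup_t\norm{N^m_t-N_t}^2\to0$.

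\begin{proof}[Proof of Proposition~\ref{prop:chi}]
We use a convex comparison in the spirit of \citet{Hajek}. By scaling, let $\sigma=1$. Put $d:=D^2$ and $\phi(y):=(y-h_u)_+$. We first show
\begin{equation}\label{eq:cx}
\E\phi(\norm{N_\infty}^2)\le\E\phi(\chi_d^2).
\end{equation}
By the approximation above, we may assume that $H$ is a step process.

For $x,h\in\X$, the function $f(w)=\norm{x+wh}^2$ is convex, and smoothness makes $f(w)-d\norm h^2w^2$ concave. Thus $f'$ is Lipschitz and $f''\le2d\norm h^2$ almost everywhere. The triangle inequality gives $(f')^2\le4f\norm h^2$. Applying It\^o's formula on each grid interval, we find
\[
\mathrm d\norm{N_t}^2=\alpha_t\dd B_t+\mu_t\dd t,\qquad\alpha_t^2\le4\norm{N_t}^2\norm{H_t}^2,\qquad\mu_t\le d\norm{H_t}^2.
\]
Let $\Psi(y,t)$ be the mean of $\phi$ at time $t$ for the squared Bessel process of dimension $d$ started at $y$. Its transition law \citep[Chapter~XI]{RY} gives, for $y\ge0$ and $t>0$,
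\[
\Psi(y,t)=\sum_{k\ge0}e^{-y/(2t)}\frac{(y/(2t))^k}{k!}\,\E\phi(t\chi^2_{d+2k}),\qquad\Psi_t=2y\Psi_{yy}+d\,\Psi_y.
\]
The sequence $k\mapsto\E\phi(t\chi^2_{d+2k})$ is nondecreasing and convex, because $\chi^2_{d+2k}$ has i.i.d.\ nonnegative increments in $k$. Hence $\Psi_y\ge0$ and $\Psi_{yy}\ge0$. For $T>1$, the nonnegative process $\Psi(\norm{N_t}^2,T-\langle N\rangle_t)$ therefore has nonpositive drift and is a supermartingale. Jensen's inequality gives $\Psi(y,t)\ge\phi(y)$, so $\E\phi(\norm{N_\infty}^2)\le\Psi(0,T)$. Letting $T\downarrow1$ proves \eqref{eq:cx}.

The process $\phi(\norm{N_t}^2)$ is a submartingale, and $\E\phi(\chi^2_d)=u\,(g_D(u)^2-h_u)$. Doob's inequality and \eqref{eq:cx} give the first claim.

For nonnegative convex $F$, Jensen's inequality gives $F(g_D(u)^2)\le\E F(\chi_d^2)/u$. Take $F(y)=e^{\lambda y}$ and put $x=\log(1/u)$. As in \citet{LM}, we obtain
\[
g_D(u)^2\le\inf_{0<\lambda<1/2}\Big(d+\frac{d\lambda}{1-2\lambda}+\frac x\lambda\Big)=d+2\sqrt{dx}+2x\le\big(D+\sqrt{2x}\big)^2.
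\]
Next take $F(y)=\cosh(\lambda\sqrt y)$. From $\E(\chi_d^2)^k\le d^k(2k-1)!!$ we get $\E F(\chi_d^2)\le e^{d\lambda^2/2}$. Optimizing over $\lambda$ yields $g_D(u)\le D\sqrt{2\log(2/u)}$.
\end{proof}

\section{The large increments}

The moment bound below is a case of Rosenthal's inequality for nonnegative adapted sequences \citep{Burkholder}. We include the argument to track the dependence on $q$.

\begin{lemma}\label{lem:big}
Suppose $q>2$ and $\sum_i\E_{i-1}\norm{\xi_i}^q\le1$ almost surely. Then $R=\sum_i(\norm{\xi_i}-1)_+$ satisfies $(\E R^q)^{1/q}\le4q$, and $\P[R>2e^{x/q}]\le2e^{-x}$ for all $x\ge1$.
\end{lemma}

\begin{proof}
Let $\rho_i:=(\norm{\xi_i}-1)_+$ and $R_i:=\rho_1+\dots+\rho_i$. If $\rho_i\le R_{i-1}/(q-1)$, then $R_i^{q-1}\le eR_{i-1}^{q-1}$. Otherwise $R_i\le q\rho_i$. Hence
\[
R_i^q-R_{i-1}^q\le q\rho_iR_i^{q-1}\le eq\,\rho_iR_{i-1}^{q-1}+q^q\rho_i^q.
\]
Both $\rho_i$ and $\rho_i^q$ are at most $\norm{\xi_i}^q$. Conditioning and summing gives $\E R^q\le eq\,(\E R^q)^{1-1/q}+q^q$, which implies $(\E R^q)^{1/q}\le(e+1)q$.

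For the tail bound, put $b:=e^{x/q}$ and $\lambda:=x/(b-1)$. By Markov's inequality, $R$ equals $R':=\sum_i\rho_i\mathbf 1_{\norm{\xi_i}\le b}$ except with probability $e^{-x}$. Concavity of the logarithm gives $\lambda(y-1)\le q\log y$ on $[1,b]$. Therefore $\exp(\lambda\rho_i\mathbf 1_{\norm{\xi_i}\le b})\le1+\norm{\xi_i}^q$, and so $\E e^{\lambda R'}\le e$. It follows that $R'\le(x+1)/\lambda\le2b$ except with probability $e^{-x}$.
\end{proof}

\end{document}
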